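# Bridges with Prescribed Channels in Parametric Complementarity Theory

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Complementarity problems from game theory and economics usually come in classes depending on real parameters. Meister [11, Theorem 4.4] gave three conditions under which any two nondegenerate members of such a class are joined by a *bridge*, a homotopy within the class whose solution set consists of finitely many loops and arcs. The arcs are called *channels*. The number of channels running from one problem to the other has the parity of the number of solutions. Index theory [3, 4, 14] refines the parity to a degree, whose absolute value bounds this number from below. Neither result says which solutions the channels can reach, and the usual homotopies do miss solutions [1, 2, 14]. We ask how far the channels can be prescribed.

The closest results known to us are due to Melikhov [12; 13, Lemmas 2.7, 2.10 and Proposition 2.9]. For a generic smooth map between closed connected oriented manifolds of equal dimension, he shows that some transversal curve attains the degree bound, that closed curves permute the resulting arcs transitively, and that any two points over regular values can be placed on one component. Real monodromy along nonsingular paths is studied in [7], and branching solution curves are used to find further solutions in [9].

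We add to Meister's conditions a first-order condition on pairs of solutions, which permits continua of solutions and requires no normal forms for singularities. The solutions fall into *linkage classes*, which no path can leave. We construct a bridge that attains the degree bound in every linkage class, and in which each connecting channel visits every point of a given finite subset of its class. Under two further conditions the linkage classes are the components of the total solution set, and *every* permutation of the connecting channels within a class occurs. Thus, on our parameter spaces, transitivity is sharpened to the full symmetric group. Under Meister's conditions alone, all these conclusions hold after an arbitrarily small perturbation that leaves the prescribed problems unchanged.

For $N$-person games no perturbation is needed, and the endpoints can be prescribed too. Any two equilibria of index $+1$ of nondegenerate games of the same size are the ends of a channel that visits all equilibria of finitely many given nondegenerate games of that size.

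These are existence results. The parameter curve may pass through a prescribed problem several times, and we give no bound on its length.

## 1. Notations and Assumptions

Let $W=\mathbb R^k_+\times\mathbb R^k_+\times Q\subset\mathbb R^r$ be an interval (a product of real intervals) with nonempty interior. Let $B\subset\mathbb R^d$, $d\ge1$, be an open interval. Let $f$ be a $C^\infty$ map from a neighborhood of $W\times B$ into $\mathbb R^n$, where $r-k-n=0$. For $b\in B$ consider

$$P(b):\qquad f(w,b)=0,\qquad xy^T=0,\qquad w=(x,y,z)\in W.$$

Denote its solution set by $S(b)$, and put $E=\{(w,b)\mid w\in S(b)\}$.

A problem is *nondegenerate* if, at each solution, the derivative with respect to the variables not at a boundary value has rank $n$. This is [11, Definition 1.2] on a sufficiently small neighborhood. Throughout the paper we make the assumptions of [11, Theorem 4.4]:

(1) The problem with unknown $(w,b)$ is nondegenerate.

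(2) The projection $E\to B$ is proper.

(3) Every solution has $z\in\operatorname{int}Q$.

For $e=(w,b)\in E$ let $L(w)=\{i\le 2k\mid w_i=0\}$, and call the other coordinates of $w$ *free*. Write $|L(w)|=k+c$, so that $c$ pairs $(x_i,y_i)$ vanish. Let $J(e)$ be the $n\times(n-c)$ Jacobian of $f$ with respect to the free coordinates, and put

$$\mathcal N(e)=\{\lambda^TD_bf(e)\mid \lambda^TJ(e)=0\}.$$

**1.1. Definition.** A solution $e$ is *regular* if $J(e)$ has rank $n$, and *singular* otherwise. A parameter $b$ is *nondegenerate* if $P(b)$ is. Solutions over nondegenerate parameters are called *ordinary*.

Almost every parameter is nondegenerate [11, Theorem 3.2]. By (1), $e$ is regular iff $\mathcal N(e)=0$. Inspecting left null vectors also shows that, for $w^1,\dots,w^j\in S(b)$, the system

$$f(w^1,b)=\dots=f(w^j,b)=0\tag{1.2}$$

has rank $jn$ with respect to $b$ and the free coordinates iff the sum of the spaces $\mathcal N(w^i,b)$ is direct.

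By (3), the solutions of $P(b)$ correspond to the zeros of

$$\Phi_b(\xi,z)=f(\xi^+,\xi^-,z,b)$$

on the open set $\mathbb R^k\times\operatorname{int}Q\subset\mathbb R^n$. The *index* of an isolated solution is the local Brouwer degree of $\Phi_b$. It is $\pm1$ at a regular solution.

A subset of $B$ is said to have *codimension* 3 if it lies in a countable union of smooth images of manifolds of dimension at most $d-3$. The following assumptions are used only where stated.

(4) $\mathcal N(w,b)\cap\mathcal N(w',b)=0$ whenever $w,w'$ lie in different connected components of $S(b)$.

(5) Every $S(b)$ is totally disconnected.

(6) For $b$ outside a set of codimension 3, all solutions of $P(b)$ are isolated and have index $-1$, $0$ or $1$.

## 2. Regular Curves and Linkage Classes

Call $v\in\mathbb R^d$ *transversal at* $b$ if $(J(e),D_bf(e)v)$ has rank $n$ at every solution $e$ over $b$. This is an open condition on $(b,v)$, by (2) and because $L(w')\subset L(w)$ for $w'$ near $w$. Taking $v=0$ shows that the nondegenerate parameters form an open set.

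**2.1. Definition.** A smooth curve $\gamma:[0,1]\to B$ is *regular* if its endpoints are nondegenerate and $\gamma'(t)$ is always transversal at $\gamma(t)$. We put $Z(\gamma)=\{(w,t)\mid w\in S(\gamma(t))\}$ and call $t$ the *level*.

These are the curves for which $f(w,\gamma(t))$ is a bridge in the sense of [11]. We use the following facts from [11, Theorems 2.8, 3.2 and 4.4]. Two nondegenerate parameters in an open subinterval of $B$ are joined by a regular curve in that subinterval. On a regular curve almost every level is nondegenerate. The set $Z(\gamma)$ has finitely many components, called *paths*. Each is a loop or a channel, and the endpoints of the channels are exactly the solutions at levels 0 and 1.

The division of these endpoints into pairs is the *pairing* of $\gamma$. A channel is *connecting* if its ends lie at different levels, and *returning* otherwise. By homotopy invariance of the degree, applied to an isolating neighborhood of the channel, the ends have equal indices in the first case and opposite indices in the second. A path *visits* $(w,b)$ if it contains a point $(w,t)$ with $\gamma(t)=b$.

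We write $\gamma^{-1}$ for the reversed curve and $\gamma\delta$ for $\gamma$ followed by $\delta$. A product is made smooth by a change of parameter that is flat at the junction. It is regular, since every vector is transversal there. Its paths arise by joining those of the factors, and each of its connecting channels contains a connecting channel of each factor.

**2.2. Lemma.** *$E$ is a topological manifold of dimension $d$. Suppose that the ends of an arc in $E$ remain solutions when $f$ is replaced by $g$. If $g$ is sufficiently $C^1$-close to $f$ on a compact neighborhood of the arc, these ends are joined by an arc of solutions for $g$.*

*Proof.* At $(w,b)\in E$ choose, by (1), $n$ coordinates with nonsingular Jacobian among those of $b$ and the free ones of $w$. In a small open box the zero set of $f$ is the graph of a function of the other coordinates. The same holds for nearby $g$, and the function depends continuously on $g$.

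In this box the sign and complementarity conditions involve only these other coordinates. They confine $c$ pairs to corners $\{x_i,y_i\ge0,\ x_iy_i=0\}$, fix $k-c$ coordinates at zero, and leave $d-c$ unrestricted. So the solutions in the box form a $d$-cell.

Cover the arc by finitely many such boxes. Cells that meet for $f$ still meet for $g$, since a common point moves continuously in one cell and stays in the other box. ∎

**2.3. Lemma.** *Let $O_1,\dots,O_m$ be disjoint open neighborhoods of the paths of a regular curve $\gamma$. Every smooth $\tilde\gamma$ sufficiently $C^1$-close to $\gamma$ is regular, and $Z(\tilde\gamma)$ consists of exactly one path in each $O_i$.*

*Proof.* Regularity follows from the openness of transversality. Repeat the preceding construction with $t$ in place of $b$, solving for the free coordinates of $w$ at levels 0 and 1. The $i$th path is then covered by finitely many boxes in $O_i$, in whose union $Z(\tilde\gamma)$ is nonempty and connected. By (2), $Z(\tilde\gamma)$ has no points outside the boxes. ∎

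In particular, if $\tilde\gamma=\gamma$ at levels 0, 1 and finitely many others, then the pairing and the visits at these levels are unchanged.

**2.4. Definition.** *Linkage* is the equivalence relation on ordinary solutions generated by being the two ends of a channel of some regular curve. The *degree* $\deg K$ of a linkage class $K$ is the sum of the indices of its elements over a nondegenerate parameter.

Ordinary solutions visited by one path are linked, as one sees by cutting the curve at the levels of the visits. We say that the path *belongs* to their class. By the index rule, $\deg K$ does not depend on the parameter, and every regular curve has at least $|\deg K|$ connecting channels belonging to $K$.

**2.5. Lemma.** *Two ordinary solutions are the ends of a connecting channel of some regular curve in each of the following cases:*

(i) *they lie on the graph of a continuous selection $\varphi(b)\in S(b)$ over an open subinterval;*

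(ii) *they are joined in $E$ by an arc of regular solutions.*

*Proof.* For (i), join the parameters by a regular curve $\gamma$ in the subinterval. The graph of $\varphi\circ\gamma$ lies in one channel. Near a regular solution $E$ is a graph as in (i), in which ordinary solutions are dense. So (ii) follows by forming products. ∎

**2.6. Proposition.** *Under (5), two ordinary solutions are linked iff they lie in the same component of $E$.*

*Proof.* Necessity is clear. For sufficiency we use three facts on the topological dimension of separable metric spaces [8, Chaps. II, IV, VI]:

- The points of $\mathbb R^d$ with at most $d-2$ rational coordinates form a set of dimension at most $d-2$.
- A closed map with zero-dimensional fibers does not lower dimension.
- A set of dimension at most $d-2$ does not disconnect a connected $d$-manifold.

Let $B_1$ be the set of parameters at which some vector is transversal. By parametric transversality [6, p. 68], almost every line parallel to a coordinate axis is transversal at all its points in $B$. Hence, for almost every $a$, all such lines through $a+\mathbb Q^d$ miss $B\setminus B_1$. Thus $\dim(B\setminus B_1)\le d-2$. By (2) and (5), the part of $E$ over $B\setminus B_1$ has dimension at most $d-2$ as well. So for each component $C$ of $E$, the part $C_1$ over $B_1$ is connected. It contains all ordinary points of $C$.

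Let $e=(w,b)\in C_1$. Choose a short regular segment $\gamma$ through $b$, and let $P$ be its path visiting $e$. By (5), the level is not constant on any subarc of $P$. Hence $P$ visits ordinary solutions arbitrarily near $e$. Fix one of them, $e_1$.

If $e'=(w',b')$ is ordinary and close enough to $e$, apply Lemma 2.3 to $\gamma+b'-b$. One of its paths visits both $e'$ and an ordinary solution close to $e_1$. By Lemma 2.5, $e'$ is linked to $e_1$. So the class of the ordinary solutions near $e$ is a well-defined, locally constant function of $e\in C_1$. It is therefore constant. ∎

## 3. Switches and Minimal Curves

In this section we assume (4). Its purpose is to let us reconnect two channels without changing the rest of the pairing.

**3.1. Definition.** Let $a$ be nondegenerate and let $w\ne w'$ lie in $S(a)$. A *switch* for $\{w,w'\}$ is a pair of closed regular curves at $a$, its two *settings*, whose pairings agree except as follows. One joins $(w,0)$ to $(w,1)$ and $(w',0)$ to $(w',1)$. The other joins $(w,0)$ to $(w',0)$ and $(w,1)$ to $(w',1)$. These channels are called *active*.

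**3.2. Lemma.** *Let $\beta$ be a regular curve starting at $a$, with $m$ returning channels at level 0. Their pairs of ends can be numbered $\{w_j,w_j'\}$, and closed regular curves $\sigma_0,\dots,\sigma_m$ at $a$ can be chosen, so that $\sigma_0$ is constant, $\sigma_m$ has the pairing of $\beta\beta^{-1}$, and $(\sigma_{j-1},\sigma_j)$ is a switch for $\{w_j,w_j'\}$.*

*Proof.* Put $\beta_s(t)=\beta(t)+t(1-t)s$ for small $s\in\mathbb R^d$. For fixed $L(w)$ and $L(w')$ consider

$$f(w,\beta_s(t))=f(w',\beta_s(t))=0,\qquad 0<t<1,$$

on the open set where the derivative in $(w,w',t,s)$ has rank $2n$. Apply Sard's theorem to the projection of the zero manifold onto $s$. For almost every $s$, the derivative in $(w,w',t)$ alone has rank $2n$ at all these zeros. Choose $s$ with this property for all index sets, and small enough to preserve the pairing. Replace $\beta$ by $\beta_s$.

By (4) and (1.2), two solutions in different components of $S(\beta(t))$ give a zero in this open set. They cannot both be singular, since the rank would then be at most $2(n-1)+1$.

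Call the largest level on a channel returning to level 0 its *height*. It lies in $(0,1)$. It is attained at a singular solution, because near a regular one the channel is a graph over $t$. Points of different channels at one level lie in different components of $S(\beta(t))$. Hence the heights are distinct, say $h_1<\dots<h_m$.

Put $h_{m+1}=1$ and choose nondegenerate levels $t_j\in(h_j,h_{j+1})$. Let $\sigma_j$ follow $\beta$ up to $t_j$ and then retrace it. Its pairing joins $w_i$ to $w_i'$ at both ends for $i\le j$. The channel from any other solution reaches $t_j$ and is retraced, so it connects that solution to itself. ∎

Fix a nondegenerate $a$. Choose a closed regular curve $\nu$ at $a$ with the least possible number $\rho$ of connecting channels. Every regular curve is a factor of a closed one at $a$, and so has at least $\rho$ connecting channels. We call $\mu=\nu\nu^{-1}$ a *minimal curve*. Its connecting channels join $(w,0)$ to $(w,1)$, where $w$ ranges over a set $R\subset S(a)$ with $|R|=\rho$.

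Following [13, Definition 2.6], we enclose a closed regular curve $\delta$ at $a$ between two minimal curves. The connecting channels of $\mu\delta\mu$ begin and end in $R$, and there are at least $\rho$ of them. So they define a permutation $\pi(\delta)$ of $R$. Since $(\mu\delta\mu)(\mu\delta'\mu)=\mu(\delta\mu\mu\delta')\mu$, these permutations form a group $G$.

**3.3. Lemma.** *Every channel of $\mu\delta\mu$ that meets the middle factor is connecting. Suppose that a factor of $\delta$ is a setting of a switch, and change the setting.*

(i) *If the active channels lie on different paths, one of which is a loop, these paths merge.*

(ii) *If they lie on different channels, these exchange their terminal points.*

(iii) *Except in case (ii), $\pi(\delta)$ is unchanged.*

*Proof.* A channel meeting the middle factor has its ends in $R$, and all points of $R$ at both levels are ends of connecting channels.

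Changing the setting removes the two active channels and inserts two arcs, each joining an end of the one to an end of the other. This gives (i). In case (ii), each new channel has one end from each old one, and it is connecting by the first assertion. In the other cases at most one pair of endpoints is involved, and they remain paired. ∎

The next proof uses the classical construction of an Euler tour by merging circuits at crossings (cf. [10]).

**3.4. Proposition.** *Let $K$ be a linkage class.*

(i) *$R\cap K$ has $|\deg K|$ elements and, if nonempty, is an orbit of $G$.*

(ii) *For $p\in R\cap K$ and $e\in K$ there is a $\delta$ with $\pi(\delta)=\mathrm{id}$ such that the channel of $\mu\delta\mu$ starting at $p$ visits $e$.*

(iii) *If $\deg K=0$, every nonempty finite subset of $K$ is visited by a single loop of some $\mu\delta\mu$.*

*Proof.* Let $e_0,\dots,e_m$ be a chain in $K$ whose consecutive terms are the ends of a channel. If the channel between $e_{j-1}$ and $e_j$ is connecting, let $\gamma_j$ be its curve, suitably directed. If it is returning, let $\gamma_j$ be either setting of a switch for $\{e_{j-1},e_j\}$, which exists by Lemma 3.2. Complete the product to a closed regular curve

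$$\delta=\beta\gamma_1\cdots\gamma_m\beta'$$

at $a$. Take $\beta$ constant if $e_0$ lies over $a$, and $\beta'$ constant if $e_m$ does. Let $P_j$ be the path of $\mu\delta\mu$ through $e_j$ at the end of $\gamma_j$ (at the end of $\beta$ for $j=0$).

Choose the settings so as to minimize the number of loops that meet a junction of factors. If $P_{j-1}\ne P_j$, then $\gamma_j$ is a switch with one active channel on each of these paths. By Lemma 3.3(i), neither path is a loop. By Lemma 3.3(ii), their four ends lie in one orbit of $G$. Consequently, either all $P_j$ are one and the same loop, or all are connecting channels with ends in a single orbit.

For $p,q\in R\cap K$ take a chain from $p$ to $q$. Then $P_0$ starts at $p$ and $P_m$ ends at $q$, so $p$ and $q$ lie in one orbit. Elements of $G$ preserve class and index, and $\deg K$ is the sum of the indices over $R\cap K$. This proves (i).

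For (ii) take a chain from $p$ to $e$. Then $e$ is visited by a connecting channel starting at some $p'\in R\cap K$. Precede the curve by one whose permutation carries $p$ to $p'$, and follow it by one that makes the total permutation trivial.

For (iii) take a chain containing the given set. As $R\cap K$ is empty, all $P_j$ are the same loop. ∎

We can now determine $G$.

**3.5. Proposition.** *If (5) and (6) also hold, $G$ is the product of the symmetric groups on the sets $R\cap K$.*

*Proof.* Let $H$ be the normal subgroup generated by the transpositions in $G$. A group generated by transpositions is the product of the symmetric groups on its orbits. So it suffices to show that $G=H$.

Write $[\delta]$ for the class of $\pi(\delta)$ in $G/H$. It depends only on the pairing of $\delta$. By Lemmas 3.2 and 3.3, it is unchanged when a factor $\beta\beta^{-1}$ is inserted at a nondegenerate level. Since $\mu$ has this form, $[\delta\delta']=[\delta\mu\mu\delta']$ is the composition of $[\delta]$ and $[\delta']$.

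Call an open subinterval $B'$ *unbranched* if all linkage classes of the family restricted to $B'$ have degree $-1$, $0$ or $1$. Let $\lambda$ be a closed regular curve in such a $B'$. Let $\mu'$ be a minimal curve for the restricted family with the same base point. By Proposition 3.4(i), the group of the restricted family is trivial, so $\mu'\lambda\mu'$ has the pairing of $\mu'$. For every regular $\beta$ from $a$ to that base point we obtain

$$[\beta\lambda\beta^{-1}]=[\beta\mu'\lambda\mu'\beta^{-1}]=[\beta\mu'\beta^{-1}]=1.\tag{3.6}$$

Let $b$ lie outside the exceptional set in (6). Then $S(b)$ is finite. By (2), over a small interval $B'\ni b$ each component of the solution set contains at most one point over $b$. By homotopy invariance, the degree of the component is the index of that point, or zero if there is none. By Proposition 2.6, $B'$ is unbranched.

Thus the union $B_2$ of all unbranched intervals has a complement of codimension 3. By general position it is simply connected. By Lemma 2.3, any $\delta$ can be moved into $B_2$ without changing its pairing.

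Extend $\delta$ to a continuous map of a disc into $B_2$. Triangulate the disc so that the boundary vertices lie at nondegenerate levels and include the base point, and so that each triangle maps into an unbranched interval assigned to it. Move the images of the interior vertices slightly to nondegenerate parameters. Replace each interior edge by a regular curve in the intersection of the two adjacent intervals.

Up to inserting and deleting retraced edges, the boundary of a triangulated disc is a product of conjugates of boundaries of triangles. Hence (3.6) gives $[\delta]=1$. ∎

## 4. Generic Classes of Problems

The additional assumptions can always be achieved by a small perturbation. We begin with the solutions that have to be admitted in (6).

**4.1. Lemma.** (i) *An isolated solution with $\operatorname{rank}J\ge n-1$ has index $-1$, $0$ or $1$.*

(ii) *If $c\le2$ and the Jacobians of all $2^c$ smooth pieces of $\Phi_b$ are nonsingular at a solution, then it is isolated and has index $-1$, $0$ or $1$.*

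*Proof.* In (i), solve $n-1$ equations for $n-1$ free coordinates. Up to sign, the index is that of the remaining continuous function of one variable.

In (ii), the directional derivative of $\Phi_b$ is piecewise linear and vanishes only at the origin. So the solution is isolated and has the index of this derivative. For $c\le1$ apply (i). For $c=2$, factoring out the free coordinates and the range of $J$ leaves a map of the plane that is linear and nonsingular on each quadrant. Each quadrant is mapped onto a sector smaller than a half-plane. Hence the winding number has absolute value less than 2. ∎

**4.2. Theorem.** *Assume (1)–(3). Let $F$ be a finite set of nondegenerate parameters and let $\varepsilon>0$. There is a smooth $g$ satisfying (1)–(6), with $|g-f|<\varepsilon$ and $g(\cdot,b)=f(\cdot,b)$ for $b\in F$. It can be chosen so that two solutions over $F$ lie in the same component of the total solution set for $g$ iff they do for $f$.*

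*Proof.* Let $X=\{(w,b)\in W\times B\mid xy^T=0\}$. Shrink the domain of $f$ so that $X$ is closed in it. Since $X$ is locally compact, (2), (3) and Lemma 2.2 give an open neighborhood $O$ of $E$ in $X$ with three properties: its closure is proper over $B$; all its points have $z\in\operatorname{int}Q$; and it is a disjoint union of open neighborhoods of the components of $E$.

Let $p$ range over the unit ball of the space of polynomial maps $\mathbb R^r\to\mathbb R^n$ of degree at most $\max(d,3)$. Put

$$f_p(w,b)=f(w,b)+\chi(w,b)\,p(w),$$

where $\chi\ge0$ is smooth and vanishes exactly when $b\in F$. By a partition of unity, take $\chi$ so small that $|\chi p|<\varepsilon$ everywhere and $|\chi p|<|f|$ on $X\setminus O$. All solutions for $f_p$ then lie in $O$, which gives (2) and (3). Together with Lemma 2.2 it also gives the last assertion for small $p$.

It remains to verify (1) and (4)–(6) for almost every $p$. Only parameters $b\notin F$ need attention.

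The values of $p$ at $j\le d+1$ distinct points vary independently. By parametric transversality, for almost every $p$ the system (1.2) has full rank at all such tuples of distinct solutions. The cases $j=1,2$ give (1) and (4). The case $j=d+1$ shows that each problem has at most $d$ singular solutions. Regular solutions are isolated, so every $S(b)$ is countable and (5) holds.

The 3-jet of $f_p(\cdot,b)$ at a point also varies freely with $p$. Fix $L(w)$, and impose besides $f_p=0$ a semialgebraic condition of codimension $j$ on this jet. For almost every $p$, the solutions satisfying it form a finite union of manifolds of dimension at most $d-c-j$. After removing a parameter set of codimension 3, we may therefore exclude the following cases:

- $c\ge3$.
- $c=2$, and one of the four Jacobians is singular. Here $j=1$.
- $c\le1$ and $\operatorname{rank}J\le n-2$. Here $j=4$ for $c=0$, and $j=2$ for $c=1$.
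- $c\le1$, $\operatorname{rank}J=n-1$, and the first $3-c$ derivatives of the scalar function in the proof of Lemma 4.1(i) vanish on one side. Here $j=3-c$. Indeed, its $i$th derivative is a nonconstant affine function of the $i$th derivatives of $f_p$ once the lower ones are fixed.

Every remaining solution is isolated and is covered by Lemma 4.1. This proves (6). ∎

## 5. Bridges with Prescribed Channels

**5.1. Theorem.** *Assume (1)–(4). Let $b_0,b_1$ be nondegenerate, and let $A$ be a finite set of ordinary solutions. There is a polynomial curve $\gamma:[0,1]\to B$ such that $f(w,\gamma(t))$ is a bridge from $P(b_0)$ to $P(b_1)$ with the following properties for every linkage class $K$.*

(a) *Exactly $|\deg K|$ connecting channels belong to $K$, which is the least possible number.*

(b) *Each of them visits all of $A\cap K$. If $\deg K=0$ and $A\cap K\neq\varnothing$, a single loop visits all of $A\cap K$.*

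*If (5) and (6) also hold, the linkage classes are the sets of ordinary points of the components of $E$, and moreover:*

(c) *There are sets $R_0\subset S(b_0)$ and $R_1\subset S(b_1)$, each with $|\deg K|$ elements in every class $K$, such that every class-preserving bijection $R_0\to R_1$ is realized by the connecting channels of such a bridge.*

*Proof.* Use Section 3 with $a=b_0$. Let $\omega$ be the product of $\mu$ and the following curves:

- those of Proposition 3.4(ii), for all linked pairs $p\in R$, $e\in A$;
- those of Proposition 3.4(iii), for all classes of degree zero meeting $A$.

In every factor the connecting channels join each $p\in R$ to itself. So $\omega$ has properties (a) and (b).

Choose a regular curve $\beta$ from $b_0$ to $b_1$. The curve $\mu\beta$ has exactly $\rho$ connecting channels. They map $R_0:=R$ bijectively onto a set $R_1\subset S(b_1)$. For every closed regular $\delta$ at $b_0$, the curve

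$$\omega\,(\mu\delta\mu)\,(\mu\beta)$$

satisfies (a) and (b). Its connecting channels realize $\pi(\delta)$ followed by this bijection. Propositions 2.6 and 3.5 now give the assertions under (5) and (6).

Finally, approximate the curve in $C^1$ by a polynomial curve agreeing with it at 0, 1 and the finitely many levels of the required visits. This is possible by the Weierstrass theorem and a Lagrange correction. By Lemma 2.3 all the properties are preserved. ∎

Theorems 4.2 and 5.1 combine to give a statement that needs only Meister's three conditions.

**5.2. Corollary.** *Assume (1)–(3). Let $F\ni b_0,b_1$ be a finite set of nondegenerate parameters, let $A$ consist of all solutions over $F$, and let $\varepsilon>0$. There is a smooth $g$, with $|g-f|<\varepsilon$ and $g=f$ over $F$, for which bridges $g(w,\gamma(t))$ from $P(b_0)$ to $P(b_1)$ with properties (a)–(c) exist. The linkage classes for $g$ partition $A$ exactly as the components of $E$ do.* ∎

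Almost all linear problems are covered without perturbation, even when only the constant term varies.

**5.3. Corollary.** *Let all minors of the $n\times n$ matrix $M$ be nonzero. Then the class*

$$y-Mx-b=0,\qquad x,y\ge0,\qquad xy^T=0\qquad(b\in\mathbb R^n)$$

*has a single linkage class, and bridges with properties (a)–(c) exist within it.*

*Proof.* Conditions (1) and (3) are evident. Any $n$ columns of $(-M,I)$ are independent. So each solution is one of finitely many linear functions of $b$, which gives (2) and (5).

The difference of two distinct solutions is a null vector of $(-M,I)$ and so has more than $n$ nonzero entries. The columns in the two supports therefore span $\mathbb R^n$, which is (4).

Solutions with $c\ge3$ occur only over finitely many subspaces of codimension 3, so Lemma 4.1(ii) gives (6). Finally, $\xi=x-y$ identifies $E$ with $\mathbb R^n$, which is connected. ∎

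Assumption (4) cannot be dropped from Theorem 5.1. The class $x+y=b\in\mathbb R^3$ satisfies the other five assumptions, and $E$ is connected. A regular curve meets the boundary of the positive orthant only transversally, at points where exactly one coordinate vanishes. A path stays over one passage of the curve through the orthant, so at least one of the three numbers $x_i-y_i$ keeps its sign along it. Thus for $b>0$ no path visits both $(x,y)=(b,0)$ and $(x,y)=(0,b)$.

Nor can (6) be dropped from (c). The class $\zeta^3=b$, with $\zeta,b\in\mathbb C=\mathbb R^2$ and $k=0$, satisfies (1)–(5). Its regular curves avoid $0$ and realize only three of the six bijections.

## 6. The Class of $N$-Person Games

Fix the players and their finite strategy sets, and let $B$ be the space of all payoff vectors. Let $U_{is}(x)$ be the expected payoff to player $i$ from strategy $s$ against the mixed strategies $x_j$, $j\neq i$. The equilibria are the solutions of

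$$y_{is}+U_{is}(x)-v_i=0,\qquad \sum_s x_{is}=1,\qquad x,y\ge0,\qquad xy^T=0.$$

Assumption (5) fails in general, so the linkage classes must be found directly.

**6.1. Lemma.** *This class satisfies (1)–(4).*

*Proof.* Conditions (2) and (3) are clear. If $\lambda_i=(\lambda_{is})_s$ are multipliers for the first equations, the component of $\lambda^TD_bf$ in the payoffs of player $i$ is $\lambda_i\otimes\bigotimes_{j\ne i}x_j$. If all these components vanish, then all $\lambda_i$ vanish. Differentiating with respect to a positive $x_{is}$ then shows that the remaining multipliers vanish too. This is (1).

Suppose that the spaces $\mathcal N$ of two equilibria $x,x'$ of one game share a nonzero element. Then for some $i$,

$$\lambda_i\otimes\bigotimes_{j\ne i}x_j=\lambda_i'\otimes\bigotimes_{j\ne i}x_j'\ne0.$$

The $x_j,x_j'$ are probability vectors, so $x_j=x_j'$ for $j\ne i$. With these strategies fixed, the equilibrium conditions are linear equations and inequalities in $x_i$. Hence the segment from $x$ to $x'$ consists of equilibria, which proves (4). ∎

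Fix a game in which every player has a strictly dominant strategy. Its only equilibrium $e_*$ is regular. We normalize the sign of the index so that $e_*$ has index $+1$.

Govindan, Laraki and Pahl [5] make an equilibrium of index $+1$ of a generic game unique by adding strategies. In the next proposition the strategy sets stay fixed and the payoffs move.

**6.2. Proposition.** *Every ordinary equilibrium of index $+1$ is joined to $e_*$ by a connecting channel. There is only one linkage class, and its degree is 1.*

*Proof.* Write $e\approx e'$ if $e,e'$ are the ends of a connecting channel. This equivalence relation preserves the index. By Lemma 2.5 it extends to regular equilibria, each being identified with the nearby ordinary ones. A regular equilibrium that is unique in its game is $\approx e_*$, since a bridge between the two games has only two endpoints.

*Reduction to a matrix.* Let $x$ be a regular equilibrium of index $+1$ with supports $T_i$. Choose $o_i\in T_i$. Use the probabilities $x_\alpha$, where

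$$\alpha\in I=\{(i,s)\mid s\in T_i\setminus\{o_i\}\},$$

as coordinates on the face of profiles supported in the $T_i$. Let $M$ be the Jacobian at $x$ of the functions $U_{is}-U_{io_i}$, $(i,s)\in I$. It is *admissible*, meaning that $M_{\alpha\beta}=0$ when $\alpha,\beta$ belong to the same player.

Eliminate $y$, $v$ and the $x_{io_i}$ from the equations. This shows that regularity means that $\det M\ne0$ and all unused strategies are strictly inferior. It also shows that the index is $\operatorname{sign}\det M$ times a sign depending only on the supports.

For admissible $M$ and $p\in\mathbb R^I$, define a game $\Gamma(M,p)$ by

$$U_{io_i}=0,\qquad U_\alpha(z)=\sum_\beta M_{\alpha\beta}(z_\beta-p_\beta)\quad(\alpha\in I),\qquad U_{is}=-1\quad(s\notin T_i).$$

The strategies outside the $T_i$ are strictly dominated. Along the segment from the given game to $\Gamma(M,x)$, the profile $x$ remains a regular equilibrium. It also remains one when $M$ is deformed through admissible nonsingular matrices. If $I$ is empty, $x$ is the only equilibrium of $\Gamma(M,x)$, and so $x\approx e_*$. Assume now that $m=|I|>0$.

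*Reduction to a cycle.* Expand $\det M$ along a row and choose a term with the sign of $\det M$. Move the row linearly to the corresponding signed unit vector. The determinant keeps its sign. Doing this for each row gives the signed matrix of a permutation $\tau$, where $\alpha$ and $\tau\alpha$ always belong to different players.

Suppose that $\tau$ has at least two cycles, and take $\alpha$ in one of them. In another cycle choose $\alpha'$ belonging to the player of $\alpha$, if possible. Otherwise choose $\alpha'$ there not belonging to the player of $\tau\alpha$. In both cases the positions $(\alpha,\tau\alpha')$ and $(\alpha',\tau\alpha)$ are admissible. Rotating rows $\alpha$ and $\alpha'$ into each other through a right angle preserves the determinant and merges the two cycles.

We may thus assume that $I=\{1,\dots,m\}$ and that the nonzero entries are $M_{j,j+1}=\pm1$, with indices modulo $m$.

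*Even $m$.* Let $M'$ be the skew-symmetric matrix whose only nonzero entries are

$$M'_{j,j+1}=-M'_{j+1,j}=M_{j,j+1}\qquad(j\text{ odd}).$$

It is admissible and nonsingular. Let $z$ be an equilibrium of $\Gamma(M',x)$ and put $\xi=z-x\in\mathbb R^I$. Against $z$, each player's gain from using $z_i$ instead of $x_i$ is nonnegative, and these gains sum to $\xi^TM'\xi=0$. So every $x_i$ is a best reply too. Since $x_i$ has support $T_i$, we get $M'\xi=0$, and hence $z=x$.

Thus $x$ is the only equilibrium of $\Gamma(M',x)$ and has index $+1$ there. So $\det M'$ has the sign of $\det M$, and

$$\det\big((1-t)M+tM'\big)=(1-t)^{m/2}\det M+t^{m/2}\det M'\ne0\qquad(0\le t\le1).$$

Hence $x\approx e_*$.

*Odd $m$.* Some three consecutive indices belong to three different players. Otherwise $j$ and $j+2$ would always have the same player, and then so would all indices. Number these three as $m-1,m,1$.

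Change the admissible entry $M_{m-1,1}$ from 0 to $\theta=M_{m-1,m}M_{m,1}$. Expansion along column $m$ shows that the determinant does not change. Now, starting from $p=x$, lower $p_m$ through zero. For $p_m>0$ the profile $p$ is a regular equilibrium of $\Gamma(M,p)$.

Near $p_m=0$, the indifference equations for $j<m$ have a nonsingular Jacobian in $z_1,\dots,z_{m-1}$. With $\xi=z-p$ they read

$$\xi_2=\dots=\xi_{m-1}=0,\qquad M_{m-1,m}\,\xi_m+\theta\xi_1=0.$$

The slack of strategy $m$ is therefore $y_m=-M_{m,1}\xi_1=z_m-p_m$.

For all nearby games the same elimination makes $y_m$ a smooth function of $z_m$ with positive derivative. So the conditions $z_m,y_m\ge0$, $z_my_m=0$ have a unique small solution, which depends continuously on the game. By Lemma 2.5(i), $x$ is equivalent to the equilibrium obtained for small $p_m<0$. This equilibrium is regular and does not use strategy $m$. It has index $+1$, so the even case applies to it.

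Finally, take an ordinary equilibrium of index $-1$ and a bridge from its game to that of $e_*$. Its channel cannot end at $e_*$, so it returns to an equilibrium of index $+1$. Hence all ordinary equilibria are linked to $e_*$, and the degree is 1. ∎

**6.3. Theorem.** *Let $F$ be a finite set of nondegenerate $N$-person games with the same strategy sets. Let $e_0,e_1$ be equilibria of games $b_0,b_1\in F$. The following are equivalent.*

(i) *Both $e_0$ and $e_1$ have index $+1$.*

(ii) *Some polynomial curve of games with these strategy sets gives a bridge from $b_0$ to $b_1$ with exactly one connecting channel, and this channel runs from $e_0$ to $e_1$ and visits every equilibrium of every game in $F$.*

*Proof.* If there is only one connecting channel, the index of its ends equals the degree, which is 1. So (ii) implies (i).

Conversely, Proposition 6.2 gives regular curves with connecting channels from $e_0$ to $e_*$ and from $e_*$ to $e_1$. Between them insert the closed curve that Theorem 5.1 provides at the game of $e_*$, with $A$ the set of all equilibria over $F$. That game has only one equilibrium. So the three channels join, and they form the only connecting channel of the product. Polynomial approximation as in Theorem 5.1 completes the proof. ∎
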